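\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CG}{\C\langle G\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A power method proof for noncommutative upper bound hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the positivity criterion behind the upper bound hierarchies
of Klep, Magron, Mass\'e and Vol\v{c}i\v{c} for minimal eigenvalues of
noncommutative polynomials.

We give a proof in a few lines, from one scalar inequality and the test
elements $(1-f)^n$. It constructs no representation and needs no density
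assumption.

The criterion requires a correction: as printed it is false, and we give a
counterexample. Our proof yields the printed conclusion for exactly those
domination constants between consecutive states for which it is valid. It also
covers every separating sequence of states, once the test of order $d$ is
imposed on the first $d$ states.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this note we study how a sequence of states detects positivity in a
C*-algebra. The question comes from polynomial optimization. In commuting
variables, the minimum of a polynomial on a compact semialgebraic set is
approached from below by the semidefinite programs of \citet{Las01}, and from
above by the generalized eigenvalue problems of \citet{Las11a}. The latter test
the objective against squares of polynomials, using a fixed measure of full
support. \citet{Las21} showed that polynomials in the objective itself suffice;
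see also \citet{Las11b} on locating the support of a measure from its moments.
Convergence rates for this univariate hierarchy were obtained by \citet{SL21}
with needle polynomials.

Both upper bound hierarchies were carried over to noncommuting variables by
\citet{KMMV}, whose February 2024 version we refer to throughout. Rates for
Pauli Hamiltonians have since been given by \citet{KLM26}. The general
convergence result rests on \citet[Theorem~1]{KMMV}, which asserts that, given
an increasing separating sequence of states $(\phi_d)_d$, a self-adjoint
polynomial $f$ is positive as soon as $\phi_d(hfh^*)\ge0$ for all $d$ and all
$h$ of degree at most $d$. Here $h$ ranges over polynomials in the generators,
or only over polynomials in $f$. The argument given there forms a faithful
state, extends the inequalities by density, builds the Gelfand--Naimark--Segal
(GNS) representation, and pulls positivity back along this embedding. It is
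then run a second time in the subalgebra generated by $f$. We know of no other
proof in the literature.

Our argument uses two older ideas instead. The first is the power method, whose
gap-free analysis splits the spectrum at a threshold; see, e.g., \citet{KW92}.
The second is to bound the negative part of an operator by a polynomial
majorant, as \citet{CFN20} do for traces. They obtain majorants by polynomial
approximation or convex optimization. Here the power method supplies one in
closed form, and the tests above control it directly.

\paragraph{Contributions.}
Theorem~\ref{t:main} derives both forms of the criterion at once from a single
inequality on $[-1,1]$. Its only tool is the functional calculus of one
self-adjoint element, which also underlies the GNS argument. None of the steps
listed above remains, and the variables need not generate the algebra.

We do not prove \citet[Theorem~1]{KMMV} verbatim, because \emph{it is false as
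printed}, even for commutative algebras (Section~\ref{sec:increasing}).
Theorem~\ref{t:main} contains two corrected versions. The first keeps the
printed conclusion, and assumes that the states do not decay exponentially on
any nonzero positive element. This covers the faithful states and averaged
sequences proposed by \citet{KMMV}, and by Proposition~\ref{p:sharp} it covers
every choice of domination constants for which the printed theorem is true. The
second holds under the printed hypotheses, even without ``increasing'', and
imposes the test of order $d$ on all of $\phi_1,\dots,\phi_d$.

\section{Positivity and strongly separating states}\label{sec:state}

Throughout, $\cA$ is a unital C*-algebra and $\N=\{1,2,\dots\}$. We write
$a\succeq0$ if $a=bb^*$ for some $b\in\cA$. We use the continuous functional
calculus in the following form \citep[Sections I.4 and I.6]{Tak02}. If $f=f^*$,
then its spectrum $\sigma(f)$ is a compact subset of $[-\|f\|,\|f\|]$.
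Evaluation of polynomials at $f$ extends to an injective $*$-homomorphism
$g\mapsto g(f)$ from $C(\sigma(f))$ to $\cA$, and $g(f)\succeq0$ if and only if
$g\ge0$ on $\sigma(f)$.

For $G\subset\cA$, the products of at most $d$ factors from $G\cup G^*$,
including the empty product $1$, span a space $\CG_d$. The union of these
spaces is $\CG$. Real univariate polynomials of degree at most $d$ form the
space $\R[t]_d$.

A sequence of states $(\phi_d)_{d\in\N}$ on $\cA$ is \emph{separating} if each
nonzero $a\succeq0$ has $\phi_d(a)>0$ for some $d$. We call it \emph{strongly
separating} if
\begin{equation}\label{e:strong}
\limsup_{d\to\infty}\phi_d(a)^{1/d}=1
\qquad\text{for every nonzero } a\succeq0 .
\end{equation}
Since $\phi_d(a)\le\|a\|$, this only asks that $\phi_d(a)$ does not tend to
zero exponentially fast.

\begin{theorem}\label{t:main}
Let $G\subset\cA$ and $f=f^*\in\CG$. If the sequence of states $(\phi_d)_d$ is
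strongly separating, then these conditions are equivalent:
\begin{enumerate}
\item[(i)] $f\succeq0$;
\item[(ii)] $\phi_d(hfh^*)\ge0$ whenever $d\in\N$ and $h\in\CG_d$;
\item[(iii)] $\phi_d(p(f)fp(f)^*)\ge0$ whenever $d\in\N$ and $p\in\R[t]_d$.
\end{enumerate}
If $(\phi_d)_d$ is merely separating, the equivalence holds when the
inequalities of order $d$ in (ii) and (iii) are imposed on each of
$\phi_1,\dots,\phi_d$.
\end{theorem}

\begin{proof}
If $f=bb^*$, then $hfh^*=(hb)(hb)^*$, so (i) gives (ii) and (iii).

Suppose that (i) fails. Rescale $f$ so that $\|f\|\le1$, and fix $k\in\N$ and
$\varepsilon>0$ with $f\in\CG_k$ and $\min\sigma(f)<-\varepsilon$. Put
$g(t)=\max\{0,-t-\varepsilon\}$, so that $g(f)$ is positive and nonzero. For
every integer $n\ge0$,
\begin{equation}\label{e:key}
t(1-t)^{2n}+(1+\varepsilon)^{2n}g(t)\le1\qquad\text{on }[-1,1].
\end{equation}
Indeed, for $t\ge-\varepsilon$ the first term is at most $1$ and the second is
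zero. For $t<-\varepsilon$ the sum is at most
$(1+\varepsilon)^{2n}(t+g(t))<0$.

Take $n=\lfloor d/k\rfloor$. Then $(1-f)^n$ is a test element of order $d$ in
both (ii) and (iii), so either condition gives $\phi_d(f(1-f)^{2n})\ge0$.
Evaluating \eqref{e:key} at $f$ and applying $\phi_d$, we get
\begin{equation}\label{e:decay}
\phi_d(g(f))\le(1+\varepsilon)^{-2\lfloor d/k\rfloor}
\end{equation}
for all $d$, contrary to \eqref{e:strong}. In the merely separating case the
same bound holds for $\phi_j(g(f))$ whenever $j\le d$. Letting $d\to\infty$
gives $\phi_j(g(f))=0$ for all $j$, again a contradiction.
\end{proof}

\section{Convergence of the upper bounds}\label{sec:hierarchy}

We now recover the hierarchies of \citet{KMMV}, and then show that their
hypothesis had to be changed. Let $G$ be finite, and let $G_d$ list the words
of length at most $d$ in $G\cup G^*$. For a state $\phi$ and $f=f^*$, consider
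the matrices
\[
\M_{G,d}(f\,\phi)=\big(\phi(u^*fv)\big)_{u,v\in G_d},
\qquad
\M_{\ell,d}(f\,\phi)=\big(\phi(f^{i+j+\ell})\big)_{i,j=0}^d .
\]
The quantity to be approximated is $f_{\min}=\min\sigma(f)$.

\subsection{Generalized eigenvalue problems}\label{sec:gevp}

\begin{corollary}\label{c:conv}
Let $f=f^*\in\CG$, let $(\phi_d)_d$ be strongly separating, and set
\begin{align*}
\lambda_d&=\max\{c\in\R\colon
 \M_{G,d}(f\,\phi_d)\succeq c\,\M_{G,d}(1\,\phi_d)\},\\
\eta_d&=\max\{c\in\R\colon
 \M_{1,d}(f\,\phi_d)\succeq c\,\M_{0,d}(f\,\phi_d)\}.
\end{align*}
Then $\inf_d\lambda_d=\inf_d\eta_d=f_{\min}$. If the upper limit in
\eqref{e:strong} is always a limit, then $\lambda_d\to f_{\min}$ and
$\eta_d\to f_{\min}$.
\end{corollary}

\begin{proof}
The two matrix inequalities say that $f-c$ passes the test of order $d$ in (ii)
and in (iii), respectively. Each defines a closed half-line of values $c$ that
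contains $f_{\min}$ and is bounded above by $\phi_d(f)$, so the maxima exist.
By Theorem~\ref{t:main} for $f-c$, the inequalities $c\le f_{\min}$,
$c\le\inf_d\lambda_d$ and $c\le\inf_d\eta_d$ are equivalent.

Now fix $c>f_{\min}$. The proof of Theorem~\ref{t:main}, applied to $f-c$,
gives \eqref{e:decay} at every order $d$ with $\max\{\lambda_d,\eta_d\}\ge c$.
If \eqref{e:strong} holds with a limit, there are only finitely many such $d$.
\end{proof}

Both conclusions apply whenever $(\phi_d)_d$ converges pointwise to a
\emph{faithful} state, that is, a state vanishing on no nonzero positive
element. This includes the following constructions from \citet{KMMV}.
\begin{enumerate}
\item A constant sequence given by a faithful state, such as the canonical
trace of a reduced group C*-algebra. Here $\lambda_d$ and $\eta_d$ are also
nonincreasing, because the test spaces are nested.
\item The averages
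\begin{equation}\label{e:avg}
\psi_d=\frac{1}{1-2^{-d}}\sum_{i=1}^d2^{-i}\phi_i
\end{equation}
of any separating sequence, which converge to the faithful state
$\sum_{i\ge1}2^{-i}\phi_i$.
\item Tensor products of two such sequences on $\cA_1\otimes_{\min}\cA_2$,
which is the setting for Bell inequalities. The product states have norm one
and converge on elementary tensors, hence everywhere. Their limit is a product
of faithful states, and such a product is faithful on the minimal tensor
product \citep[see][Theorem IV.4.9]{Tak02}.
\end{enumerate}

\subsection{Increasing sequences of states}\label{sec:increasing}

\citet{KMMV} call $(\phi_d)_d$ \emph{increasing} if there are constants
$\alpha_d$ with
\begin{equation}\label{e:dom}
\phi_d(a)\le\alpha_d\,\phi_{d+1}(a)
\qquad\text{for all } d\in\N \text{ and } a\succeq0 .
\end{equation}
Taking $a=1$ shows that $\alpha_d\ge1$. Their Theorem~1 asserts the equivalence
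of (i)--(iii) for every increasing separating sequence, provided that $G$
generates $\cA$. Its proof passes from (ii) to
$\sum_d2^{-d}\phi_d(hfh^*)\ge0$ by appeal to \eqref{e:dom}. However,
\eqref{e:dom} concerns positive elements, and $hfh^*$ is not yet known to be
one. For the averages \eqref{e:avg} the step is easily mended by using the
limit state. In general, the truth of the statement depends on the constants.

\begin{proposition}\label{p:sharp}
Fix numbers $\alpha_d\ge1$ and put $A_d=\alpha_1\cdots\alpha_{d-1}$, with
$A_1=1$.
\begin{enumerate}
\item[(a)] If $\liminf_d A_d^{1/d}=1$, then every separating sequence
satisfying \eqref{e:dom} is strongly separating. Hence (i)--(iii) are
equivalent.
\item[(b)] If $\liminf_d A_d^{1/d}>1$, then there are a unital C*-algebra
generated by a single $f=f^*$ and faithful states satisfying \eqref{e:dom} for
which (ii) and (iii) hold with $G=\{f\}$, while (i) fails.
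\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given a nonzero $a\succeq0$, choose $j$ with $\phi_j(a)>0$. Then
$\phi_d(a)\ge\phi_j(a)/A_d$ for $d\ge j$, and \eqref{e:strong} follows.

(b) Choose $r>1$ with $\inf_d A_d\,r^{-2d}>0$. For small enough $\delta>0$, the
numbers $\delta_d=\delta/A_d$ satisfy
\begin{equation}\label{e:small}
\delta_d\le\frac{r^2-1}{2r^{2d+3}}<\frac12\qquad\text{for all }d\in\N.
\end{equation}
Let $\T$ be the unit circle with normalized arc length $m$, and let
$K=\T\cup\{r\}$. The function $f(z)=2-z-z^{-1}$ equals $|1-z|^2$ on $\T$,
whereas $f(r)=-(1-r)^2/r$. So $f\in C(K)$ is self-adjoint and not positive. On
the unital C*-algebra $\cA$ that it generates, define faithful states by
\[
\phi_d(a)=(1-\delta_d)\int_\T a\,\mathrm{d}m+\delta_d\,a(r).
\]
They satisfy \eqref{e:dom}, since $\delta_d=\alpha_d\delta_{d+1}$ and
$1-\delta_d\le1-\delta_{d+1}$.

For a complex polynomial $p$ of degree at most $d$, write
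\[
q(z)=(1-z)\,p(2-z-z^{-1})=\sum_{j=-d}^{d+1}c_jz^j,
\qquad
S=\sum_j|c_j|^2=\int_\T|q|^2\,\mathrm{d}m .
\]
The usual Cauchy--Schwarz bound for a point evaluation gives
\[
\frac{|q(r)|^2}{r}\le S\sum_{j\le d+1}r^{2j-1}=S\,\frac{r^{2d+3}}{r^2-1}.
\]
Together with \eqref{e:small}, this yields
\[
\phi_d\big(p(f)fp(f)^*\big)
=(1-\delta_d)S-\delta_d\frac{|q(r)|^2}{r}
\ge\Big(\frac12-\delta_d\Big)S\ge0 .
\]
Thus (ii) and (iii) hold.
\end{proof}

For a concrete counterexample, take $r=2$, $\alpha_d=4$ and
$\delta_d=4^{-d-2}$. Then $f_{\min}=-\frac12$, yet $\lambda_d=\eta_d\ge0$ at
every order. \citet{KMMV} define generation through the strong operator
topology, and this makes no difference here. The polynomials in $f$ are norm
dense in $\cA$, and the construction works unchanged on their strong closure,
which lies in $L^\infty(K,\mu)$ for $\mu$ equal to $m$ plus a unit mass at $r$.

Finally, Corollary~\ref{c:conv} omits the monotonicity asserted in
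\citet[Corollary~2]{KMMV}, because it can fail even for the averages
\eqref{e:avg}. Let $\cA=\C^4$, $f=(0,1,2,3)$ and $G=\{f\}$. Let $\phi_1$ be the
mean of the first two coordinates, and let $\phi_d$ be the mean of all four for
$d\ge2$. For $\psi_1=\phi_1$, the test element $1-f$ gives
$\lambda_1=\eta_1=0$. No nonzero polynomial of degree at most two vanishes at
$1$, $2$ and $3$, so $\M_{1,2}(f\,\psi_2)$ is positive definite and
$\lambda_2=\eta_2>0$. Monotone hierarchies are obtained from the running minima
$\min_{j\le d}\lambda_j$ and $\min_{j\le d}\eta_j$, which decrease to
$f_{\min}$ for every strongly separating sequence by Corollary~\ref{c:conv}.

\end{document}
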